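\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\NE}{\textsc{ne}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\ratio}{\mathrm{ratio}}
\newcommand{\wM}{w_{\max}}
\newcommand{\wm}{w_{\min}}

\title{Weights and Anarchy in Celebrity Games:\\ Square-Root Bounds for Robust Connected Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a celebrity game each player buys links at price $\alpha$ and pays the weight of every player who is farther away than a critical distance $\beta$. We study how the spread of the weights affects the price of anarchy of connected equilibria. Call an equilibrium \emph{robust} if it survives when the price falls by a fixed fraction, at most one half. Consider games with at most $n$ players whose weights differ by a factor of at most $\rho$. If $\beta\to\infty$ and $\beta=n^{o(1)}$, we prove that the worst-case price of anarchy of robust connected equilibria is $\sqrt{\min\{n,\rho\}}\cdot n^{\pm o(1)}$. The lower bound comes from strict equilibria in which nobody buys more than three links. They exist for every $\beta\ge 8$, and they remain polynomially inefficient when $\beta$ is a small power of $n$.

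We also prove two bounds for all connected equilibria with $\beta\ge2$. Their cost is at most $n^{O(1/\log\beta)}(1+\alpha/\wm)$ times the optimum, which leads to the bound $n^{1/2+O(1/\log\beta)}$ for equal weights. It is also $O(\sqrt{|E|})$ times the optimum, where $E$ is the set of links. For every fixed $\beta\ge8$ this last bound is tight up to a factor $O(\sqrt{\log n})$.
\end{abstract}

\section{Introduction}

Network creation games, introduced by Fabrikant et al.~\cite{FLMPS}, measure what is lost when a network is built by its own selfish nodes. In most of them all the nodes are equally worth reaching. The \emph{celebrity games} of \`Alvarez, Blesa, Duch, Messegu\'e and Serna~\cite{ABDMS} drop this assumption. Every player has a weight, links cost $\alpha$, and a player is charged the weights of those who lie beyond a critical distance $\beta$. The model was proposed in order to understand how unequal weights and a distance bound act together.

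For connected equilibria, \cite{ABDMS} bounds the price of anarchy ($\PoA$) by $O(\min\{n/\beta,W/\alpha\})$, where $W$ is the total weight, and gives an $\Omega(n)$ example for $\beta=2$. When every weight exceeds $\alpha$, the equilibria are those of the MaxBD game of Bil\`o, Gual\`a and Proietti~\cite{BGP}, whose $\PoA$ is only $n^{O(1/\log\beta)}$. De la Haye, Lenzner, Schmand and Schr\"oder~\cite{HLSS} study equal weights, mainly for $\beta=2$. They point out that the $\Omega(n)$ example depends on exact ties between weights and the price. For connected equilibria with $\beta\ge3$, \cite{ABDMS} and \cite{BGP} give only constant lower bounds.

These results leave a basic question unanswered. A large critical distance makes equilibria nearly efficient when all players are celebrities. Does it still do so when the weights are unequal, and if not, how much does inequality cost?

We answer this question for equilibria that do not depend on near ties. An equilibrium is \emph{$\delta$-robust} if it is an equilibrium at all prices in $[(1-\delta)\alpha,\alpha]$. The \emph{ratio} of an equilibrium is its social cost divided by the optimum. Put $\rho=\wM/\wm$ and $\lambda=\alpha/\wm$. All our results concern connected equilibria with $\beta\ge2$.

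\begin{itemize}
\item For $0<\delta\le1/2$, every $\delta$-robust equilibrium has ratio at most $n^{O(1/\log\beta)}\,\delta^{-1}\sqrt{\min\{n,\rho\}}$ (Theorem~\ref{thm:robust}).

\item For all $\beta\ge8$ and $k\ge2$ there is a strict $\frac12$-robust equilibrium with ratio $\Omega(k)$ and at most $3n$ links, in which $n$, $\rho$ and $\lambda$ are all $O(\beta^{76}k^2\log k)$ (Theorem~\ref{thm:lower}). In contrast with MaxBD games, the $\PoA$ can therefore be polynomial even when $\beta$ is a small power of $n$.

\item These bounds match up to $n^{o(1)}$ when $\beta\to\infty$ and both $\beta$ and $1/\delta$ are $n^{o(1)}$. The worst ratio of a $\delta$-robust equilibrium, over games with at most $n$ players and weight ratio at most $\rho$, is then $\sqrt{\min\{n,\rho\}}\cdot n^{\pm o(1)}$ (Theorem~\ref{thm:main}).

\item Every equilibrium, robust or not, has ratio at most $n^{O(1/\log\beta)}(1+\lambda)$. This extends the MaxBD bound to arbitrary weights. For equal weights it leads to $n^{1/2+O(1/\log\beta)}$ at every price (Theorem~\ref{thm:all}).

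\item Every equilibrium has diameter at most $2\beta-1$ and ratio $O(\sqrt{|E|})$ (Theorem~\ref{thm:links}). Hence equilibria with at most $3n$ links have ratio $O(\sqrt n)$. For each fixed $\beta\ge8$ they reach $\Omega(\sqrt{n/\log n})$ for infinitely many $n$.
\end{itemize}

Several of our tools have earlier sources. The ball-growing argument and the forest deviation in Section~\ref{sec:upper} are adapted from~\cite{BGP}; see also~\cite{DHMZ}. The diameter bound follows the argument given in~\cite{HLSS} for equal weights. Placing the buyers on subdivided edges, and defeating a deviation with a target that is far from all its endpoints, appear in Schlegel's lower bound for the Max game~\cite{Sch}. Tori of higher dimension were used to construct swap equilibria by Alon et al.~\cite{ADHL}. Equilibria that are strict on a whole interval of prices were recently built for the Sum game in~\cite{ABGL}. Our construction must overcome a different difficulty: its buyers fail to reach many valuable players, and each buyer has to be kept from moving towards them.

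Section~\ref{sec:model} fixes the notation. Section~\ref{sec:links} relates the diameter and the number of links to the social cost. Section~\ref{sec:upper} proves the upper bounds in terms of the weights, and Section~\ref{sec:lower} gives the construction. Section~\ref{sec:main} combines them, and Section~\ref{sec:concl} lists what is not settled here.

\section{The Model}\label{sec:model}

\begin{definition}[\cite{ABDMS}]
A \emph{celebrity game} $\langle V,(w_u)_{u\in V},\alpha,\beta\rangle$ has $n=|V|$ players with weights $w_u>0$, a link price $\alpha>0$ and an integer critical distance $\beta\le n-1$. Player $u$ chooses a set $S_u\subseteq V\setminus\{u\}$. The profile $S$ defines the undirected graph $G=(V,E)$ whose links are the pairs $\{u,v\}$ with $v\in S_u$. With $d$ the distance in $G$, the individual and social costs are
\[
c_u(S)=\alpha|S_u|+\sum_{v:\,d(u,v)>\beta}w_v,\qquad C(S)=\sum_{u\in V}c_u(S).
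\]
\end{definition}

We assume $\beta\ge2$ throughout. A profile is a \emph{Nash equilibrium} (\NE) if no player can lower its cost by changing its own set. It is \emph{strict} if every change raises that cost.

\begin{definition}
For $0\le\delta\le1/2$, a profile is \emph{$\delta$-robust} if it is a \NE{} for every link price in $[(1-\delta)\alpha,\alpha]$. In particular, every \NE{} is $0$-robust.
\end{definition}

It is shown in~\cite{ABDMS} that the optimal social cost is $\min\{\alpha,W\}(n-1)$ and that every \NE{} graph is connected or has no links. The graph without links costs exactly $W(n-1)$, whatever $\beta$ is, so we consider only connected equilibria. A player can always drop all its links, so $c_u(S)\le W-w_u$ in a \NE. If the \NE{} is connected, this gives $\alpha\le W$ and
\begin{equation}\label{eq:ratio}
\ratio(S)=\frac{C(S)}{\alpha(n-1)}\le\min\Bigl\{\frac{2C(S)}{\alpha n},\frac W\alpha\Bigr\}.
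\end{equation}

From now on we scale prices and weights so that $\alpha=1$. Then $\lambda=1/\wm$. We write $w(X)$ for the weight of a set $X$, $B_r(v)$ for the set of players within distance $r$ of $v$, and $B_r(Y)=\bigcup_{y\in Y}B_r(y)$. Player $u$ \emph{sees} $v$ if $d(u,v)\le\beta$. A \emph{source} is a player to whom nobody buys a link.

When $x$ changes its strategy, only the first link of a shortest path from $x$ can be affected. So every player that $x$ starts or stops seeing lies in the ball $B_{\beta-1}(y)$ of the original graph, for some $y$ that $x$ added or dropped, respectively.

\begin{lemma}\label{lem:basic}
Let $S$ be a connected $\delta$-robust \NE, with $\delta\ge0$.
\begin{enumerate}
\item[(a)] For all $y,z\in V$, $w(B_{\beta-1}(y)\setminus B_\beta(z))\le1-\delta$.
\item[(b)] If $t$ is not a source, then $w(B_{\beta-1}(t))>1$.
\item[(c)] Any two sources see each other.
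\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $z$ would buy a link to $y$ at price $1-\delta$.

(b) Let $t\in S_x$. By dropping this link, $x$ stops seeing only players of $B_{\beta-1}(t)\setminus\{x\}$. This set therefore has weight at least $1$, and the ball also contains $x$.

(c) Suppose that $u$ and $v$ are sources with $d(u,v)>\beta$ and $c_v(S)\le c_u(S)$. Let $u$ switch to $S_v$, which is not empty. Every path of length at most $\beta$ from $v$ avoids $u$ and starts with a link bought by $v$. Also, $u$ is now at distance $2$ from $v$. Hence $u$ sees all of $B_\beta(v)$ and pays at most $c_v(S)-w_u<c_u(S)$, a contradiction.\qed
\end{proof}

\section{Diameter and number of links in Nash equilibrium graphs}\label{sec:links}

We first lower the diameter bound $2\beta+1$ of~\cite{ABDMS} by two. The improvement is small, but it is exactly what the next theorem needs.

\begin{proposition}\label{prop:diam}
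A connected \NE{} graph has diameter at most $2\beta-1$.
\end{proposition}

\begin{proof}
Two sources are within distance $\beta$. If $t$ is not a source, then by Lemma~\ref{lem:basic}(a) and (b) the ball $B_{\beta-1}(t)$ meets $B_\beta(z)$ for every $z$.\qed
\end{proof}

\begin{theorem}\label{thm:links}
Every connected \NE{} $S$ satisfies $\ratio(S)\le3\sqrt{2|E|}$.
\end{theorem}

\begin{proof}
Fix a player $z$ and let $F=V\setminus B_\beta(z)$. For any $t,t'\in F$ there is an ordered pair $(v,v')$ of adjacent players with $t\in B_{\beta-1}(v)$ and $t'\in B_{\beta-1}(v')$. Indeed, by Proposition~\ref{prop:diam} we can take a middle link of a shortest path, or any link at $t$ if $t=t'$. Summing over ordered adjacent pairs and using Lemma~\ref{lem:basic}(a),
\[
w(F)^2\le\sum_{(v,v')}w(F\cap B_{\beta-1}(v))\;w(F\cap B_{\beta-1}(v'))\le2|E|.
\]
Thus $C(S)\le|E|+n\sqrt{2|E|}\le\frac32n\sqrt{2|E|}$, because $2|E|\le n^2$. Now apply~\eqref{eq:ratio}.\qed
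\end{proof}

\section{Bounding the price of anarchy by the weights}\label{sec:upper}

In this section $S$ is a connected $\delta$-robust \NE, with $\delta\ge0$. Put
\[
m=1+\Bigl\lfloor\log_3\frac{\beta+1}2\Bigr\rfloor,\qquad D=n^{1/m}\le n^{1/\log_9\beta}.
\]
We start by finding a player whose view can be reproduced, with one step to spare, by buying few links.

\begin{lemma}\label{lem:cover}
There are a player $z$ and a set $Y$ with $|Y|\le D$ such that $B_{\beta+1}(z)\subseteq B_{\beta-1}(Y)$.
\end{lemma}

\begin{proof}
Let $b(r)=\min_v|B_r(v)|$ and $r_i=3^i-1$, so that $r_{i+1}=3r_i+2$. Since $b(r_0)=1$ and $b(r_m)\le n$, some $r=r_i$ with $i<m$ has $b(3r+2)\le D\,b(r)$. The definition of $m$ gives $2r\le\beta-1$.

Choose $z$ with $|B_{3r+2}(z)|=b(3r+2)$. Let $Y$ be a maximal subset of $B_{2r+2}(z)$ whose members are at pairwise distance more than $2r$. The balls $B_r(y)$, $y\in Y$, are disjoint subsets of $B_{3r+2}(z)$, so $|Y|\le D$. Every player of $B_{\beta+1}(z)$ is within distance $\beta-1-2r$ of $B_{2r+2}(z)$, and hence within distance $\beta-1$ of $Y$.\qed
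\end{proof}

Fix such $z$ and $Y$, and write
\[
A=B_\beta(z),\qquad U=B_{\beta-1}(Y),\qquad F=V\setminus A,\qquad \gamma=w(F).
\]
The set $U$ contains $A$ and all its neighbors. By Lemma~\ref{lem:basic}(a), every player $v$ satisfies
\begin{equation}\label{eq:two}
w(F\cap B_{\beta-1}(v))\le1-\delta,\qquad w(U\setminus B_\beta(v))\le D.
\end{equation}
For each player of $U\setminus Y$ select one link to a neighbor that is closer to $Y$. We call these \emph{forest links}. There are fewer than $|U|$ of them, and all lie inside $U$.

\begin{lemma}\label{lem:forest}
We have $\ratio(S)\le2(1+D+\gamma)$. If $\delta>0$, every player buys at most $D/\delta$ links that are not forest links.
\end{lemma}

\begin{proof}
Suppose that $x$ buys $p_x$ forest links and $e_x$ other links. Let $x$ keep the former, drop the latter, and link to all of $Y\setminus\{x\}$. It then sees all of $U$, so $c_x(S)\le p_x+D+\gamma$. No link is bought twice in a \NE, so $\sum_xp_x\le n$. The first claim follows from~\eqref{eq:ratio}.

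A player that $x$ stops seeing lies in $F\cap B_{\beta-1}(y)$ for one of the $e_x$ dropped endpoints $y$. The deviation is not profitable, so $e_x\le D+(1-\delta)e_x$.\qed
\end{proof}

\begin{theorem}\label{thm:all}
Every connected \NE{} $S$ satisfies
\[
\ratio(S)\le2(1+D+D\lambda)\qquad\text{and}\qquad\ratio(S)=O(\sqrt{Dn\rho}).
\]
\end{theorem}

\begin{proof}
Let $t\in F$. On a shortest path from $z$ to $t$, the player at distance $\beta+1$ from $z$ belongs to $U\setminus A$. By Proposition~\ref{prop:diam} it is within distance $\beta-1$ of $t$. So $F\subseteq B_{\beta-1}(U\setminus A)$, and \eqref{eq:two} gives $\gamma\le|U\setminus A|\le D\lambda$. Lemma~\ref{lem:forest} yields the first bound.

By~\eqref{eq:ratio}, the ratio is also at most $W\le n\rho/\lambda$. The smaller of the two bounds is at most $4D+\sqrt{2Dn\rho}$, and $D\le n$.\qed
\end{proof}

For robust equilibria we can say more. If $\gamma$ is large, then $A$ contains a heavy set of players of high degree. As the graph is sparse, these players need many distinct neighbors, and the neighbors must be very light.

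\begin{lemma}\label{lem:gamma}
Let $\delta>0$ and $q=1+D/\delta$. If $\gamma\ge8q$, then $\gamma^2\le48q^2\min\{\rho,\lambda\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the sources in $F$ have total weight at most $q$.}
If all sources lie in $U$, this follows from $w(U\setminus A)\le D$. Otherwise take a source $x\notin U$. It has no forest link, so its degree is at most $D/\delta$. By Lemma~\ref{lem:basic}(c), all sources lie in $B_\beta(x)=B_{\beta-1}(S_x)$. Now use~\eqref{eq:two}.

\smallskip\noindent
\emph{Step 2: $A$ is heavy.}
Let $\hat w_v=\min\{w_v,1\}$. If $t\in F$ is not a source, Lemma~\ref{lem:basic}(a) and (b) give $w(A\cap B_{\beta-1}(t))\ge\delta$. As $\delta\le1$, the same holds for $\hat w$. Multiplying by $w_t$ and summing,
\[
\delta(\gamma-q)\le\sum_{t\in F}w_t\,\hat w(A\cap B_{\beta-1}(t))
=\sum_{v\in A}\hat w_v\,w(F\cap B_{\beta-1}(v))\le\hat w(A).
\]

\smallskip\noindent
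\emph{Step 3: most of this weight is on players of high degree.}
Let
\[
H=\{v\in A: w(F\cap B_\beta(v))\ge\gamma/2\}.
\]
By the first inequality in~\eqref{eq:two}, every member of $H$ has degree at least $\gamma/2$. By the second,
\[
\frac\gamma2\,w(A\setminus H)\le\sum_{t\in F}w_t\,w(A\setminus B_\beta(t))\le\gamma D.
\]
Hence $w(A\setminus H)\le2D$ and $w(U\setminus H)\le3D$. Since $D\le\delta q$, Step 2 gives $\hat w(H)\ge\delta(\gamma-3q)\ge\delta\gamma/2$. Therefore
\begin{equation}\label{eq:H}
|H|\ge\frac{\delta\gamma}{2\min\{\wM,1\}}.
\end{equation}

\smallskip\noindent
\emph{Step 4: counting links.}
Every link at a member of $H$ lies inside $U$. By Lemma~\ref{lem:forest}, $U$ spans at most $q|U|$ links. So $|H|\gamma/4\le q|H|+q|U\setminus H|$. As $\gamma\ge8q$,
\[
|H|\,\gamma\le8q\,|U\setminus H|\le24qD/\wm.
\]
With~\eqref{eq:H}, this gives $\gamma^2\le48q(D/\delta)\min\{\rho,\lambda\}$.\qed
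\end{proof}

\begin{theorem}\label{thm:robust}
For $\delta>0$, every connected $\delta$-robust \NE{} $S$ satisfies
\[
\ratio(S)=O\Bigl(\frac D\delta\bigl(1+\sqrt{\min\{n,\rho,\lambda\}}\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
The bounds in $\rho$ and $\lambda$ follow from Lemmas~\ref{lem:forest} and~\ref{lem:gamma}. Lemma~\ref{lem:forest} also gives $|E|\le(1+D/\delta)n$, so the bound in $n$ follows from Theorem~\ref{thm:links}.\qed
\end{proof}

\section{A family of inefficient robust equilibria}\label{sec:lower}

Fix $\beta\ge8$ and $k\ge2$. We build a graph with $k$ \emph{districts}. Each district has one moderately heavy player, its \emph{top}, and some very heavy players, its \emph{hubs}. Everybody will see every hub. The tops will be so far apart that one link reaches at most two of them, which is not worth its price. The main task is to ensure that a player who buys three links has no other way of seeing all the hubs with three links.

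All constants in this section are absolute. An integer $M$ will be chosen in Lemma~\ref{lem:random}.

\subsection{The graph}

\paragraph{Cells.}
Let $\Pi=\mathbb F_3^4$. A \emph{line} is a set of three distinct points with sum zero. Two distinct points lie on exactly one line. The \emph{layer} of a point is its first coordinate. Every point lies on $13$ lines contained in its layer. Let $o_s=(s,0,0,0)$ and $L=\{o_0,o_1,o_2\}$. For $s=0,1$, fix a line $L_s$ through $o_s$ inside layer $s$.

A \emph{cell} is a set of $81$ players labelled by $\Pi$. These players buy nothing and are called \emph{passive}. Each cell has a district in $\{1,\dots,k\}$ and a \emph{color} in $\{0,1,2,3\}$.

\paragraph{Joints.}
Let $\{a_0,a_1,a_2\}$ and $\{b_0,b_1,b_2\}$ be lines in two different cells. A \emph{joint} between them consists of three new players $x_0,x_1,x_2$, called \emph{buyers}, with
\[
S_{x_s}=\{a_s,\,b_s,\,x_{s+1}\}\qquad(s\in\mathbb Z_3).
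\]
We say that $a_s$ and $b_s$ are \emph{matched}. Inside the joint, two passive players are at distance $2$ if they are matched and at distance $3$ otherwise. All links of the graph will belong to joints. When we specify only one matched pair, the other two are arbitrary.

\paragraph{Places.}
Let $R=\beta-2$ and $\mathbb T=(\mathbb Z_{2R})^{25}$. Let $\|\theta-\theta'\|$ be the largest cyclic distance between corresponding coordinates. Any two points of $\mathbb T$ are connected by at most $R$ steps of length $1$. Every passive player $u$ will have a \emph{place} $\theta(u)\in\mathbb T$.

Let $\mathbb T_0$ be the set of points whose last coordinate is $0$. Given any $24$ points of $\mathbb T$, some point of $\mathbb T_0$ is at distance exactly $R$ from all of them: use one coordinate for each.

\paragraph{Root cells.}
A \emph{class} is a triple $i=(\theta_i,\kappa_i,\nu_i)\in\mathbb T_0\times\{0,1,2,3\}\times\{1,\dots,M\}$. District $j$ has the following \emph{root cells}, all of color $3$.
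\begin{itemize}
\item One \emph{top cell}. Its players have place $(0,\dots,0,R)$, and the one labelled $o_0$ is the top $t_j$.
\item One \emph{hub cell} for each class $i$. Its players have place $\theta_i$, and the one labelled $o_0$ is the hub $h_{j,i}$.
\end{itemize}
For each class $i$, district $j$ has two \emph{destinations}: the \emph{own} destination $\{h_{j,i}\}$ and the \emph{foreign} destination $\{h_{j',i}:j'\ne j\}$. The destinations of a district partition the set of all hubs.

\paragraph{Wires.}
There is one \emph{wire} for each tuple $(j,X,\ell,\theta,\chi,e)$. Here $X$ is a destination of district $j$, say of class $i$, $\ell\in\{\beta-2,\beta-1,\beta\}$ is the \emph{length}, $\theta\in\mathbb T$ is the \emph{origin}, $\chi\in\{0,1,2\}$ and $e\in\Pi$. Write $\ell=2r+\epsilon$ with $\epsilon\in\{0,1\}$, so that $r\ge3$.

The wire has $r-1$ new cells in district $j$, numbered $p=1,\dots,r-1$. Cell $p$ has color $(\chi+p)\bmod3$. An \emph{inner joint} connects the lines $L$ of each two consecutive cells and matches equal labels. For every $h\in X$, an \emph{end joint} connects the line $L_\epsilon$ of the last cell to the line $L_0$ of the cell of $h$, and matches $o_\epsilon$ with $h$.

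For $u$ in cell $p$, put
\[
\tau(u)=\begin{cases}2p&\text{if $u$ is in layer $0$,}\\ \min\{2p+1,\ell-2\}&\text{otherwise.}\end{cases}
\]
Then $2\le\tau(u)\le\ell-2$. Moreover, $\tau=2$ on the line $L_0$ of the first cell and $\tau=\ell-2$ on the line $L_\epsilon$ of the last cell.

Fix a sequence $\pi(0),\dots,\pi(\ell)$ in $\mathbb T$ with steps of length at most $1$, such that $\pi(0)=\theta$ and $\pi(s)=\theta_i$ for $s\ge R$. Set $\theta(u)=\pi(\tau(u))$. In every cell of the graph, the place is thus constant on each layer.

\paragraph{Patterns and start joints.}
All the cells have now been defined. A \emph{pattern} is a map $\Pi\to\{0,1,2\}$ that differs from $2$ in at most four points and such that every line containing a $0$ also contains a $2$.

For every cell $a$ and every destination $X$ of its district, of class $i$, we choose a map $\psi_{a,X}$ on $a$. If $a$ has color $\kappa_i$, it is identically $0$. Otherwise it is a uniformly random pattern, except that for a top cell and a foreign destination it is uniform among the patterns that vanish at the top. All these draws are independent.

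For each $u\in a$, choose a line through $u$ inside its layer on which $\psi_{a,X}\ge\psi_{a,X}(u)$. Such a line exists because $13>4$. Let $j$ be the district of $a$, $\chi$ its color modulo $3$, and $e$ the label of $u$. A \emph{start joint} connects the chosen line to the line $L_0$ of the first cell of the wire
\[
(j,\;X,\;\beta-\psi_{a,X}(u),\;\theta(u),\;\chi,\;e),
\]
and matches $u$ with $o_0$. We call it a start joint of that wire. A wire may have many start joints; this sharing keeps the graph small.

This completes the profile $S$. For a hub $h$ and a player $u$ of a cell $a$, we write $\psi_h(u)=\psi_{a,X}(u)$, where $X$ is the destination of the district of $a$ that contains $h$.

\begin{lemma}\label{lem:reach}
The following hold for every outcome of the draws.
\begin{enumerate}
\item[(a)] Every joint connects cells of different colors, and no two cells are connected by more than one joint.
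\item[(b)] Every passive player $u$ and every hub $h$ satisfy $d(u,h)\le\beta-\psi_h(u)$. Every player sees every hub.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A joint at a root cell leads to a wire cell, whose color is not $3$. It is a start joint if that cell is the first of its wire, and an end joint otherwise. A joint between two wire cells leads from some color $\chi$ to the color $(\chi+1)\bmod3$. It is a start joint if the latter cell is the first of its wire, and an inner joint otherwise. So the two cells determine the type and the direction of the joint. Inner and end joints are then unique by construction. A start joint is determined by the entries $X$ and $e$ of its wire.

(b) Go from $u$ through its start joint, the $r-2\ge1$ inner joints and the end joint to $h$. Each joint takes two steps. If $\epsilon=1$, one more step in an inner joint changes from label $o_0$ to label $o_1$. The total is $\ell=\beta-\psi_h(u)$.

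Now let $x$ be a buyer. By (a), $\psi_h$ is a pattern on at least one of the two cells of its joint. On the line of the joint in that cell, either the neighbor of $x$ has value at least $1$, or some player has value $2$ and is within distance $2$ of $x$. In both cases $d(x,h)\le\beta$.\qed
\end{proof}

\subsection{Distances to the hubs}

We next show that the sharing of wires creates no harmful shortcuts. Fix a hub $h$ and let $T(u)=\|\theta(u)-\theta(h)\|$.

A wire \emph{touches} $h$ if $h$ belongs to one of its start joints. In that case its origin is $\theta(h)$. For a wire $\omega$ with origin $\theta$, put
\[
\sigma_\omega=\begin{cases}0&\text{if $\omega$ touches $h$,}\\ \max\{2,\|\theta-\theta(h)\|\}&\text{otherwise.}\end{cases}
\]
In both cases $\sigma_\omega\ge\|\theta-\theta(h)\|$. A hub cell is \emph{spoiled} for $h$ if it has an end joint with a wire that touches $h$ and has length less than $\beta$.

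Define $f_h(h)=0$. For any other passive player $u$, let $f_h(u)$ be the least of the following terms that apply:
\begin{enumerate}
\item[(i)] $\beta-\psi_h(u)$, replaced by $\beta-2$ if the cell of $u$ is spoiled;
\item[(ii)] $T(u)+2$;
\item[(iii)] $\sigma_\omega+\tau(u)$, if $u$ is in a cell of the wire $\omega$;
\item[(iv)] $\ell-\tau(u)$, if $u$ is in a cell of a wire of length $\ell$ whose destination contains $h$.
\end{enumerate}
Each term is at least $2$ and at least $T(u)$. For (i) this is because $T(u)\le R$, and for (iii) and (iv) it is the triangle inequality along $\pi$. Hence
\begin{equation}\label{eq:f}
f_h(u)\ge\max\{2,T(u)\}\qquad(u\ne h).
\end{equation}
The \emph{marks} of a cell are the places of its players and, for a wire cell, the origin of its wire. A cell has at most three marks.

\begin{lemma}\label{lem:potential}
For every outcome of the draws, all passive players $u,v$ satisfy $d(u,v)\ge f_h(u)-f_h(v)$. If a cell is not spoiled for $h$ and all its marks are at distance $R$ from $\theta(h)$, then each of its players $u$ satisfies
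\[
d(u,h)=f_h(u)=\beta-\psi_h(u).
\]
\end{lemma}

\begin{proof}
Write $f=f_h$. A path between passive players splits into pieces that each cross one joint. So let $u$ and $v$ be distinct passive players of one joint, at distance $\Delta\in\{2,3\}$ inside it. It suffices to prove that $f(u)\le f(v)+\Delta$. We may assume $u\ne h$.

If $v=h$, there are three possibilities. Player $u$ is in the cell of $h$, or on the first line $L_0$ of a wire that touches $h$, or on the last line $L_\epsilon$ of a wire whose destination contains $h$. Then $f(u)\le2$ by (ii), (iii) or (iv), respectively.

If $v\ne h$, we distinguish cases by a term that attains $f(v)$.

\smallskip\noindent
\emph{Case 1: term (i).} Then $f(u)\le\beta\le f(v)+2$.

\smallskip\noindent
\emph{Case 2: term (ii).} The places in a start joint are $\pi(0)$ and $\pi(2)$. Those in an end joint are $\pi(\ell-2)$ and $\pi(\ell)$. In an inner joint, $|\tau(u)-\tau(v)|\le\Delta$. So in all cases $T(u)\le T(v)+\Delta$, and $f(u)\le T(u)+2\le f(v)+\Delta$.

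\smallskip\noindent
\emph{Case 3: term (iii) or (iv).} Then $v$ is in a cell of a wire $\omega$, of length $\ell$. If $u$ is in the same cell, or the joint is an inner joint, then the same term applies to $u$ and $|\tau(u)-\tau(v)|\le\Delta$. Three possibilities remain.
\begin{itemize}
\item The joint is a start joint leading from the cell of $v$ into a wire $\omega'$. The origin of $\omega'$ is $\theta(v)$. By~\eqref{eq:f},
\[
f(u)\le\sigma_{\omega'}+2\le\max\{2,T(v)\}+2\le f(v)+2.
\]
\item The joint is a start joint leading from the cell of $u$ into $\omega$, so $\tau(v)=2$. For term (iii), $f(u)\le T(u)+2\le\sigma_\omega+2=f(v)$. For term (iv), the choice of the line gives $\psi_h(u)\ge\beta-\ell$, so $f(u)\le\ell=f(v)+2$.
\item The joint is an end joint of $\omega$, so $\tau(v)=\ell-2$. For term (iv), $T(u)=0$ and $f(u)\le2$. For term (iii) it is enough to show $f(u)\le\sigma_\omega+\ell$, which is clear if $\sigma_\omega+\ell\ge\beta$. Otherwise $\sigma_\omega=0$ and $\ell<\beta$. The cell of $u$ is then spoiled, and $f(u)\le\beta-2\le\ell$.
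\end{itemize}
This proves the first claim.

For a cell as in the second claim, terms (ii) and (iii) are at least $R+2=\beta$. Term (iv) does not apply, because $T\le R-2$ on a wire whose destination contains $h$. So $f(u)=\beta-\psi_h(u)$. The first claim and Lemma~\ref{lem:reach}(b) show that this equals $d(u,h)$.\qed
\end{proof}

\begin{lemma}\label{lem:tops}
Every ball $B_{\beta-1}(y)$ contains at most two tops.
\end{lemma}

\begin{proof}
Fix a district $j$. For every hub $h$ outside it, Lemma~\ref{lem:potential} gives $f_h(t_j)=\beta$.

A joint between two districts is an end joint of a wire with a foreign destination. Let $v$ be a passive player of district $j$ in such a joint. Then $f_h(v)\le2$ for some hub $h$ outside district $j$. If $v$ is in a hub cell, take another hub of the same class and use (ii). If $v$ is in the wire, take a hub of its destination and use (iv). Hence $d(t_j,v)\ge\beta-2$.

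It follows that every passive player outside district $j$ is at distance at least $\beta$ from $t_j$. So if $d(t_j,y)\le\beta-1$, then $y$ is a passive player of district $j$, or a buyer whose joint meets district $j$. A joint meets at most two districts.\qed
\end{proof}

\subsection{Stability}

A \emph{request} consists of a district $j$, a color $\kappa$, a list of at most eight distinct cells, and a map $\varphi$ on the players of those cells. On a cell of color $\kappa$, $\varphi$ must be identically $0$. On any other listed cell it must be a pattern. It must also vanish at every listed top outside district $j$. A hub $h$ \emph{meets} the request if $d(u,h)=\beta-\varphi(u)$ for all players $u$ of the listed cells.

\begin{lemma}\label{lem:random}
For some $M=O(\log(k\beta))$, there is an outcome of the draws in which every request is met by a hub.
\end{lemma}

\begin{proof}
Fix a request. Choose $\theta\in\mathbb T_0$ at distance $R$ from all the marks of the listed cells; there are at most $24$ of them. For $\nu\in\{1,\dots,M\}$, let $h_\nu$ be the hub of district $j$ and class $(\theta,\kappa,\nu)$. Consider the event $\mathcal E_\nu$ that
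\begin{enumerate}
\item $\psi_{h_\nu}=\varphi$ on every listed cell, and
\item $\psi_{h'}(h_\nu)=0$ for every hub $h'$ in a listed cell.
\end{enumerate}
Under condition 2, a wire that touches $h_\nu$ and ends in a listed cell has length $\beta$, by the choice of the lines of the start joints. So no listed cell is spoiled for $h_\nu$. By Lemma~\ref{lem:potential}, $\mathcal E_\nu$ implies that $h_\nu$ meets the request.

Condition 1 concerns at most eight draws, made by listed cells for the class of $h_\nu$. Condition 2 concerns at most eight draws made by the cell of $h_\nu$. That cell has mark $\theta$, so it is not listed. Hence different conditions, and different values of $\nu$, concern disjoint sets of draws. Each of these draws has an admissible value that satisfies the requirement on it. So the events $\mathcal E_\nu$ are independent, and each has probability at least $Q^{-16}$, where the constant $Q$ is the number of patterns.

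A given request thus fails with probability at most $\exp(-MQ^{-16})$. The cells do not depend on the draws, and the number of requests is $(k\beta M)^{O(1)}$. A union bound finishes the proof when $M$ is a large enough constant multiple of $\log(k\beta)$.\qed
\end{proof}

We fix such an outcome. The next lemma shows that the single incoming link of a buyer determines the three links that it must buy.

\begin{lemma}\label{lem:lock}
Let $x$ be a buyer and let $x^-$ be the buyer with $x\in S_{x^-}$. Let $Y\subseteq V\setminus\{x\}$ have at most three members. If every hub lies in $B_{\beta-1}(Y\cup\{x^-\})$, then $Y=S_x$.
\end{lemma}

\begin{proof}
Let $Z=Y\cup\{x^-\}$. We say that a passive member of $Z$ \emph{claims} itself, and that a buyer in $Z$ claims its two passive neighbors. By Lemma~\ref{lem:reach}(a), each member of $Z$ claims at most one player of each color. A line of a cell is \emph{full} if its three players are claimed and at least one of them is in $Z$. We first prove the following.

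\smallskip\noindent
$(*)$ \emph{Let $\kappa$ be a color and $j$ a district. Suppose that every top cell outside district $j$ has color $\kappa$ or contains at most one claimed player. Then some cell of color other than $\kappa$ contains a full line.}

\smallskip
Suppose not, and list the at most eight cells that contain a claimed player. Put $\varphi=0$ on those of color $\kappa$. On the others, put $\varphi=0$ at the members of $Z$ and at the tops outside district $j$, $\varphi=1$ at the remaining claimed players, and $\varphi=2$ elsewhere.

On each of these other cells $\varphi$ is a pattern. In a top cell outside district $j$, at most two values differ from $2$. In any other cell at most four do, and a line with a $0$ and no $2$ would be full. So we have a request. Let $h$ be a hub that meets it.

The passive members of $Z$ are at distance $\beta$ from $h$. Let $y\in Z$ be a buyer, and consider the first passive player on a shortest path from $y$ to $h$. If it is adjacent to $y$, then it is claimed, so it is at distance at least $\beta-1$ from $h$. Otherwise it is reached after at least two steps and lies in a listed cell, so it is at distance at least $\beta-2$ from $h$. Thus $h\notin B_{\beta-1}(Z)$. This contradiction proves $(*)$.

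\smallskip
Apply $(*)$ with $\kappa=3$. We get a full line $\Lambda_1$ in a cell of some color $\kappa_1\ne3$, and a passive player $y_1\in Z\cap\Lambda_1$. As $y_1$ claims nobody of color $3$, at most three players of color $3$ are claimed. So at most one top cell contains two claimed players. Let $j$ be its district, or any district if there is no such cell.

Apply $(*)$ with $\kappa_1$ and $j$. We get a full line $\Lambda_2$ in a different cell, and a passive player $y_2\in Z\cap\Lambda_2$.

The players of a full line are claimed by three different members of $Z$. Player $y_2$ claims nobody on $\Lambda_1$, and $y_1$ claims nobody on $\Lambda_2$. Hence $Z$ has four members $y_1,y_2,x^-,y$, and both $x^-$ and $y$ claim a player on each line. So $y$ is a buyer, and its joint connects the same two cells as the joint of $x^-$. By Lemma~\ref{lem:reach}(a) it is the same joint. Since $y\notin\{x,x^-\}$, it is the buyer in $S_x$.

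Finally, each of $\Lambda_1,\Lambda_2$ shares two players with a line of this joint, so it equals that line. The remaining players $y_1$ and $y_2$ are therefore the two passive neighbors of $x$.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
For all $\beta\ge8$ and $k\ge2$ there is a celebrity game with critical distance $\beta$, link price $1$ and
\[
n=O(\beta^{76}k^2\log k),\qquad\rho=100n,\qquad\lambda=25n,
\]
that has a connected profile $S$ with the following properties. Nobody buys more than three links, $S$ is a strict \NE{} at every price in $[1/2,1]$, and $\ratio(S)\ge k/75$.
\end{theorem}

\begin{proof}
Give weight $4$ to every hub, $1/25$ to every top, and $1/(25n)$ to every other player. Everybody sees every hub, so the graph is connected.

\smallskip\noindent
\emph{Size.} There are $O(\beta^{24}M)$ classes, $O(k\beta^{49}M)$ wires, and $O(k\beta^{50}M)$ cells and inner joints. There are $O(k\beta^{74}M^2)$ start joints and $O(k^2\beta^{49}M)$ end joints. Since $M=O(\beta\log k)$, the bound on $n$ follows.

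\smallskip\noindent
\emph{Equilibrium.} By Lemma~\ref{lem:tops}, the players other than hubs in a ball of radius $\beta-1$ weigh at most $3/25<1/8$. Let a player $x$ switch to $Y\ne S_x$. It already sees all the hubs, so the players that it starts seeing weigh at most $3|Y|/25$.
\begin{itemize}
\item If $x$ is passive, then $Y\neq\emptyset$ and the new links cost at least $|Y|/2$.
\item If $x$ is a buyer and $|Y|\ge4$, its link cost grows by at least $(|Y|-3)/2\ge|Y|/8$.
\item If $x$ is a buyer and $|Y|\le3$, its new neighbors are $Y\cup\{x^-\}$. By Lemma~\ref{lem:lock} it stops seeing a hub. It loses $4$ and saves less than $3+3/8$.
\end{itemize}
In every case the cost of $x$ increases.

\smallskip\noindent
\emph{Cost.} A buyer has four neighbors, so it sees at most eight tops. It pays at least $3+(k-8)/25\ge k/25$. Every passive player has a neighboring buyer, and every buyer has two passive neighbors, so at least $n/3$ players are buyers. Hence $C(S)\ge nk/75$.\qed
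\end{proof}

For fixed $\beta\ge8$, these equilibria have $|E|\le3n$ and ratio $\Omega(\sqrt{n/\log n})$. Theorem~\ref{thm:links} is therefore tight up to a factor $O(\sqrt{\log n})$ for each such $\beta$.

\section{Price of anarchy of robust equilibria}\label{sec:main}

For $N>\beta$ and $\rho\ge1$, let $\PoA_\delta(N,\beta,\rho)$ be the supremum of the ratios of connected $\delta$-robust equilibria, over all games with critical distance $\beta$, at most $N$ players, and $\wM/\wm\le\rho$.

\begin{theorem}\label{thm:main}
Let $\beta\ge8$, $0<\delta\le1/2$ and $\mu=\min\{N,\rho\}$. There are absolute constants $c_1,c_2>0$ such that
\[
\frac{c_1}{\beta^{38}}\sqrt{\frac{\mu}{\log(2\mu)}}\;\le\;\PoA_\delta(N,\beta,\rho)\;\le\;\frac{c_2}{\delta}\,N^{1/\log_9\beta}\sqrt\mu .
\]
In particular, if $\beta\to\infty$, $\beta=N^{o(1)}$ and $1/\delta=N^{o(1)}$, then
\[
\PoA_\delta(N,\beta,\rho)=\sqrt{\min\{N,\rho\}}\cdot N^{\pm o(1)}.
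\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:robust}.

In Theorem~\ref{thm:lower}, the number of players and the weight ratio are at most $K\beta^{76}k^2\log k$, for an absolute constant $K$. Take the largest $k\ge2$ for which this quantity is at most $\mu$. Then $k=\Omega(\beta^{-38}\sqrt{\mu/\log(2\mu)})$, and the lower bound follows.

If there is no such $k$, the claimed lower bound is at most $1$ for small $c_1$. A star with equal weights greater than $\alpha$ is $\delta$-robust and has ratio $1$.\qed
\end{proof}

The last result describes the effect of a polynomially large critical distance, where the $\PoA$ of MaxBD games is known to be constant~\cite{BGP}.

\begin{corollary}
Fix $\varepsilon>0$ and let $\beta\ge n^\varepsilon$. Then connected equilibria have ratio $O(1+\lambda)$, and for $\delta>0$ connected $\delta$-robust equilibria have ratio $O(\sqrt\rho/\delta)$. On the other hand, for infinitely many $n$ there are games with $\beta\ge n^{1/79}$ that have connected $\frac12$-robust equilibria of ratio $\Omega(n^{1/79})$.
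\end{corollary}

\begin{proof}
If $\beta\ge n^\varepsilon$, then $D\le9^{1/\varepsilon}$, and we apply Theorems~\ref{thm:all} and~\ref{thm:robust}. For the last claim, take $k=\beta$ in Theorem~\ref{thm:lower}. Then $n\le\beta^{79}$ for large $\beta$.\qed
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

When the critical distance grows but stays subpolynomial, the worst-case inefficiency of robust connected equilibria is the square root of the weight ratio, until it saturates at $\sqrt n$. This holds up to factors $n^{o(1)}$. A large critical distance thus makes robust connected equilibria nearly efficient when the weights are comparable. When they are very unequal, even a critical distance that is a small power of $n$ fails to do so.

Several questions are not settled here. For fixed $\beta$, the bounds in Theorem~\ref{thm:main} differ by a factor $n^{O(1/\log\beta)}$, of the same form as the MaxBD bound of~\cite{BGP}. Our construction does not cover $3\le\beta\le7$, and we have not tried to optimize the power of $\beta$ in it. Without robustness we have not determined the dependence on $\lambda$. For $\lambda\le n$, and $\beta$ growing but subpolynomial, Theorems~\ref{thm:all} and~\ref{thm:lower} place the worst case between $\sqrt\lambda$ and $1+\lambda$, up to factors $n^{o(1)}$. It would also be interesting to know the exact dependence on $\delta$ when $\delta$ is polynomially small.

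\begin{thebibliography}{9}

\bibitem{ABGL}
M.~Alimi, D.~Bil\`o, H.~Gawendowicz, P.~Lenzner.
The price of anarchy of the sum network creation game is not constant.
arXiv:2612.27395, 2026.

\bibitem{ADHL}
N.~Alon, E.~D. Demaine, M.~Hajiaghayi, T.~Leighton.
Basic network creation games.
\emph{SIAM J. Discrete Math.} 27(2):656--668, 2013.

\bibitem{ABDMS}
C.~\`Alvarez, M.~Blesa, A.~Duch, A.~Messegu\'e, M.~Serna.
Stars and celebrities: A network creation game.
arXiv:1505.03718, 2015.

\bibitem{BGP}
D.~Bil\`o, L.~Gual\`a, G.~Proietti.
Bounded-distance network creation games.
\emph{ACM Trans. Econ. Comput.} 3(3), Article 16, 2015.

\bibitem{HLSS}
M.~de~la Haye, P.~Lenzner, D.~Schmand, N.~Schr\"oder.
Network creation games with 2-neighborhood maximization.
arXiv:2502.06561, 2025.

\bibitem{DHMZ}
E.~D. Demaine, M.~Hajiaghayi, H.~Mahini, M.~Zadimoghaddam.
The price of anarchy in network creation games.
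\emph{ACM Trans. Algorithms} 8(2), Article 13, 2012.

\bibitem{FLMPS}
A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, S.~Shenker.
On a network creation game.
In \emph{PODC 2003}, pages 347--351.

\bibitem{Sch}
C.~Schlegel.
The price of anarchy in the max-distance network creation game is not constant.
arXiv:2609.17395, 2026.

\end{thebibliography}

\end{document}
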